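\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsthm, amsmath, amssymb, hyperref, fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\samples}{\mathcal{X}}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\rH}{\widetilde{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{Christoffel-Darboux persistence from singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Christoffel polynomial of a measure is obtained from its moments by linear algebra, but the persistent homology of its sublevel sets has so far required a mesh or a semialgebraic algorithm. We show that this homology, with real coefficients, is visible in the linear algebra itself. The moments define an inner product on differential forms with polynomial coefficients of degree at most $d$. Suppose that the normalized logarithms of the Christoffel polynomials converge locally uniformly on $\C^n$ as $d\to\infty$. We prove that the exponential decay rates of the singular values of the exterior derivative are then exactly the bar lengths of the limit function on $\C^n$. Comparing two polynomial degrees gives the births and deaths as well. As a consequence, the reduced Betti numbers of a Lipschitz domain count the exponentially large singular values of explicit matrices, built from its moments or from polynomially many uniform samples. In homological degree zero we prove a version for every non-degenerate point cloud at fixed $d$, with an error that is logarithmic in $d$ and in the largest singular value. The diagram that Roos Hoefgeest and Slot define on the real cube is also a limit of such spectra, for reweighted measures.
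\end{abstract}

\maketitle

\section{Introduction}

Topological data analysis aims to recover the shape of a set from a sample. The usual first step is to build a filtered complex on the sample points, and the size of this complex grows with the amount of data. The moments of the sample are a different kind of summary. They are computed in one pass, and their number does not depend on the sample size. It is therefore natural to ask how the topology of the support of a measure $\mu$ can be read from its moment matrix.

Much is known about the corresponding question for geometry. The inverse of the moment matrix defines the \emph{Christoffel polynomial} $P^\mu_d$, and suitable sublevel sets of $P_d^\mu$ converge to the support~\cite{LP,LPP,VBP}. The rank of the moment matrix detects the dimension of an algebraic support~\cite{PPL}. See~\cite{BHV,KMWM} for recent work on supports contained in varieties.

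Roos Hoefgeest and Slot~\cite{RHS} brought topology into this picture. To a point cloud $\samples$ with empirical measure $\mu_\samples$, they attach the persistence module $\mathbb{CD}(\samples,d)$ of the function $\log P^{\mu_\samples}_d$ on $[-1,1]^n$. They prove that it is locally stable in the Wasserstein distance. Two difficulties remain:
\begin{enumerate}
\item Once $P_d^\mu$ has been computed, its origin in a moment matrix is no longer used. One either triangulates the cube, or applies the general algorithm of Basu and Karisani~\cite{BK}, which takes time $(nd)^{n^{O(p)}}$ up to homological degree $p$.
\item Stability does not say what the bars measure, or which of them belong to the support.
\end{enumerate}

In this paper we show that the bars are a spectral feature of the moments. The simplest case explains why. Suppose that the support has two components. A polynomial can then be close to $0$ on one component and close to $1$ on the other, with a tiny gradient on both. The gradient must be large somewhere on every path between the components, and $P_d^\mu$ limits how large it can be. So the size of the gradient on the support is bounded below in terms of the lowest mountain pass of $P_d^\mu$. The path may run through complex points, so the relevant pass lies in $\C^n$. We prove that this obstruction is sharp on the exponential scale. We also prove that, together with its analogues for higher-dimensional cycles, it accounts for every exponentially small singular value of the exterior derivative.

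\subsection{Contributions and outline}
Fix a homological degree $p$ and polynomial degrees $d\le d'$. We study the following scheme.
\begin{enumerate}
\item \textbf{Moments.} Use the moments of $\mu$ to compute $\|\omega\|_\mu^2=\int|\omega|^2d\mu$ for forms $\omega$ with polynomial coefficients of degree at most $d'$.
\item \textbf{Integration map.} Let $\partial$ be the exterior derivative. For $p$-forms $\omega$ of degree at most $d$, send $\partial\omega$ to the class of $\omega$ modulo closed forms of degree at most $d'$.
\item \textbf{Singular values.} Compute the singular values $\kappa_1\ge\kappa_2\ge\dots$ of this linear map.
\end{enumerate}
For $d'=d$, the $\kappa_j$ are the reciprocals of the nonzero singular values of $\partial$.

\subsection*{Singular values give the persistence diagram.}
Assume that $\frac1{2d}\log P_d^\mu$ converges locally uniformly on $\C^n$ to a function $V$. The measure is allowed to depend on the degree. Let $d'=\lceil kd\rceil$ with $k\geq1$. Our main result, Theorem~\ref{THM:main}, says that the exponentially large singular values correspond one-to-one to the bars of $V$ with $\text{death}>k\cdot\text{birth}$, through
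\[
\log\kappa_j = d\cdot\text{death}-d'\cdot\text{birth}+o(d).
\]
These rates determine the whole diagram of $V$ on $\C^n$, with real coefficients.

\subsection*{Betti numbers from moments.}
Raising $d'$ suppresses the bars that are not born on the support. For a regular measure (Definition~\ref{DEF:regular}), the remaining bars count the \v{C}ech cohomology of the support. For the uniform measure on a Lipschitz domain and $d'=\lceil d\log d\rceil$, the number of singular values that grow exponentially equals the reduced Betti number (Theorem~\ref{THM:betti}). In this case a number of samples polynomial in $d$ suffices. No complex is built and no level of $P_d^\mu$ is chosen.

\subsection*{Results for a fixed point cloud.}
For $p=0$ and $d'=d$ we remove the limit. For every non-degenerate point cloud, the bar lengths on $\C^n$ agree with the logarithmic spectrum up to $O(n\log\Lambda)$, where $\Lambda\ge2$ bounds $n$, $d$ and the norm of the gradient (Theorem~\ref{THM:zero}). For all $p<n$, the diagram of $\mathbb{CD}(\samples,d)$ on the real cube, with real coefficients, is a limit of the same kind of spectra for reweighted measures (Theorem~\ref{THM:real}).

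\subsection*{Examples.}
In Section~\ref{SEC:examples} we compute the exact rate for a spherical shell. We also give a simply connected polygon on which the Poincar\'e inequality for polynomial $1$-forms fails at an exponential rate.

\subsection*{Earlier work.}
The closest result is the Arrhenius law of Le Peutrec, Nier and Viterbo~\cite{LNV}, which builds on~\cite{Wit,HS}. For a weight $e^{-2f/h}$ on a manifold, it identifies the exponentially small eigenvalues of the Witten Laplacian with the bars of $f$. That theorem suggested the form of ours. In our setting, however, no potential is given. The measure can be Lebesgue measure on a domain, whose Hodge Laplacian has a spectral gap. The small singular values then come from the bound on the degree, and the function that governs them lives on the complexification.

Usher and Zhang~\cite{UZ} describe barcodes as non-Archimedean singular value decompositions. Persistent Laplacians~\cite{MWW} also compare a complex with a larger one. Galerkin methods for Laplacians of data appear in~\cite{BG,CB}. We know of no earlier result that relates singular values defined by moments to persistent homology. Two ingredients of our proofs are classical: the $\bar\partial$-method for polynomial approximation (see~\cite{Lev}), and the path argument for spectral gaps (see~\cite{HKS}).

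\section{Background}

\subsection*{Notations and conventions.}
We write $\B=[-1,1]^n$. The space $\C[z]_d$ of polynomials of degree at most $d$ in $n$ variables has dimension $s(n,d)=\binom{n+d}{d}$. All measures are positive, are supported in $\B$, and have mass at most $1$. Logarithms are natural, $x^+=\max(x,0)$, and $\log^+x=\log\max(x,1)$. Homology is reduced and has real coefficients. Throughout, $0\le p\le n-1$. We abbreviate plurisubharmonic to psh.

\subsection{Persistent homology}
Let $X$ be $\C^n$ or $\B$, and let $f:X\to[0,\infty)$ be continuous with compact sublevel sets. Its persistence diagram $\Dgm_p(X,f)$ is a countable multiset of bars $(a,b)$, with birth $a$ and death $b$. All bars are finite, because $X$ is contractible and homology is reduced. We use the following standard facts~\cite{CEH,CDGO}.
\begin{itemize}
\item If $t<t'$ are not endpoints of bars, the rank of $\rH_p(\{f<t\})\to\rH_p(\{f<t'\})$ is the number of bars with $a<t$ and $b>t'$.
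\item The bottleneck distance between the diagrams of $f$ and $g$ is at most $\|f-g\|_\infty$.
\item If $f$ is a multiple of the logarithm of a real polynomial, its diagram is finite and its sublevel sets have finite-dimensional homology. This follows from semialgebraic triviality.
\end{itemize}
All diagrams below have only finitely many bars longer than any given positive number. For $k\ge1$, let
\[
\ell_1(f,k)\ge\ell_2(f,k)\ge\dots
\]
be the numbers $(b-ka)^+$ for $(a,b)\in\Dgm_p(X,f)$, padded with zeros. For $k=1$ these are the bar lengths. Moving a diagram by $\delta$ in the bottleneck distance changes each $\ell_j(f,k)$ by at most $(k+1)\delta$.

\subsection{The Christoffel polynomial on complex space}
A measure $\mu$ is \emph{non-degenerate up to degree $d$} if $\|f\|_\mu^2=\int|f|^2d\mu$ defines a norm on $\C[z]_d$. Let $\q=(q_1,\dots,q_{s(n,d)})$ be an orthonormal basis. We put
\[
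P_d^\mu(z):=|\q(z)|^2=\max\{|f(z)|^2: f\in\C[z]_d,\ \|f\|_\mu\le1\}\qquad(z\in\C^n).
\]
On $\R^n$ this is the usual Christoffel polynomial. The function $\log P_d^\mu$ is psh. Testing with $1$ and $z_i^d$ gives
\begin{equation}\label{EQ:growth}
P_d^\mu(z)\ge\max(1,|z|_\infty)^{2d}.
\end{equation}
Since $\int P_d^\mu\,d\mu=s(n,d)$, every $f\in\C[z]_d$ satisfies
\begin{equation}\label{EQ:basic}
|f|\le \sqrt{P_d^\mu}\,\|f\|_\mu\ \text{ on }\C^n,\qquad
\|f\|_\mu\le\sqrt{s(n,d)}\,\max_{\B}\frac{|f|}{\sqrt{P_d^\mu}}.
\end{equation}
Both inequalities also hold for vectors of polynomials.

\begin{definition}
Let $(\mu_d)_{d\geq1}$ be measures such that $\mu_d$ is non-degenerate up to degree $d$. The sequence has \emph{profile} $V$ if the functions $\varphi_d:=\frac1{2d}\log P_d^{\mu_d}$ converge to $V:\C^n\to\R$ uniformly on compact sets.
\end{definition}

A profile is continuous, psh, nonnegative and proper. The convergence is automatically uniform on all of $\C^n$ (Lemma~\ref{LEM:uniform}). Hence the diagram of $V$ is a bottleneck limit of finite diagrams.

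Profiles are a standard object of pluripotential theory. For compact $K\subseteq\B$ and continuous $Q\ge0$ on $K$, the \emph{extremal function} is
\[
V_{K,Q}:=\sup\{v:\ v\text{ psh on }\C^n,\ v\le\log^+|z|+O(1),\ v\le Q\text{ on }K\},\qquad V_K:=V_{K,0}.
\]
If $K$ is a convex body, then $V_{K,Q}$ is continuous. In general, $V_K$ is continuous as soon as it is continuous at the points of $K$, and its zero set is $K$. For the cube we have $V_\B(\cos\theta_1,\dots,\cos\theta_n)=\max_i|\mathrm{Im}\,\theta_i|$. See~\cite{Sic,Kli} for these facts.

\begin{theorem}[\cite{BS,BL}]\label{THM:BS}
Let $\mu$ have support $K$, and put $\mu_d=e^{-2dQ}\mu$. Suppose that $V_{K,Q}$ is finite and continuous, and that the Bernstein-Markov inequality $\max_K|f|e^{-dQ}\le e^{o(d)}\|f\|_{\mu_d}$ holds uniformly for $f\in\C[z]_d$. Then $(\mu_d)$ has profile $V_{K,Q}$.
\end{theorem}

\begin{definition}\label{DEF:regular}
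A probability measure $\mu$ is \emph{regular} if these hypotheses hold with $Q=0$. The constant sequence $\mu_d=\mu$ then has profile $V_K$.
\end{definition}

The following criterion is standard. We include its short proof in Appendix~\ref{APP:rest}.

\begin{proposition}\label{PROP:regular}
Let $\mu$ be a probability measure whose support $K$ is the closure of an open set $G$. Suppose that $\mu$ dominates a positive multiple of Lebesgue measure on each compact subset of $G$. Suppose also that, for some $v>0$, each point of $K$ lies in a closed parallelepiped of volume at least $v$ whose interior is in $G$. Then $\mu$ is regular, and $P_d^\mu=O(d^{2n})$ on compact subsets of $G$. If $\mu\ge c\,dx$ on all of $G$ with $c>0$, then $P_d^\mu\le(d+1)^{2n}/(cv)$ on $K$.
\end{proposition}

The geometric condition holds when $G$ has Lipschitz boundary. After rescaling, the proposition also applies to the convolution of \emph{any} compactly supported probability measure with the uniform measure on a ball of radius $\rho$. Here $G$ is the open $\rho$-neighborhood of the original support. The moments of the convolution are linear combinations of the original moments.

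\subsection{Holomorphic forms}
For $\omega=\sum_{|I|=p}f_I\,dz_I$ we write $|\omega|^2=\sum|f_I|^2$. Let $\cA_d^p$ be the space of such forms with all $f_I\in\C[z]_d$, and let $\cZ_d^p\subseteq\cA^p_d$ be the kernel of $\partial$. A holomorphic form is \emph{exact} if it is the derivative of a holomorphic form or, for $p=0$, if it is constant. Closed polynomial forms are exact. We need two classical theorems.

\begin{theorem}[{\cite[Thm.~2.7.10 and Sec.~4.2]{Hor}}]\label{THM:deRham}
Let $U\subseteq\C^n$ be a pseudoconvex open set, for instance an open sublevel set of a continuous psh function. Integration over cycles identifies the closed holomorphic $p$-forms on $U$, modulo the exact ones, with $\rH^p(U;\C)$. This holds in every degree.
\end{theorem}

\begin{theorem}[{\cite[Thm.~4.4.2]{Hor}}]\label{THM:Hormander}
Let $\Phi$ be psh on $\C^n$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\Phi}<\infty$. Then $\bar\partial u=g$ has a solution with
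$\int|u|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\Phi}$.
\end{theorem}

\section{A spectral description of Christoffel-Darboux persistence}

\begin{definition}
Let $d\le d'$, and let $\mu,\mu'$ be non-degenerate up to degrees $d,d'$. The \emph{integration map} is
\[
J:\ \partial\cA_d^p\longrightarrow\cA_{d'}^p/\cZ_{d'}^p,\qquad\partial\omega\longmapsto[\omega].
\]
The source carries the norm $\|\cdot\|_\mu$, and the target carries the quotient norm of $\|\cdot\|_{\mu'}$. We write $\kappa_j(\mu,d;\mu',d')$ for the singular values of $J$, in decreasing order and padded with zeros.
\end{definition}

Concretely, the $\kappa_j^2$ are the generalized eigenvalues of the two quadratic forms
\[
\min_{\zeta\in\cZ^p_{d'}}\|\omega-\zeta\|_{\mu'}^2\qquad\text{and}\qquad\|\partial\omega\|_\mu^2
\]
on $\cA_d^p/\cZ_d^p$. Both have real matrices in a real basis. The first is a Schur complement of a matrix of moments, and the second is linear in the moments. If $(\mu',d')=(\mu,d)$, then $\kappa_j^2=1/\lambda_j$, where $\lambda_1\le\lambda_2\le\dots$ are the nonzero eigenvalues of the Rayleigh quotient
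\begin{equation}\label{EQ:Rayleigh}
\frac{\int|\partial\omega|^2d\mu}{\int|\omega|^2d\mu}\qquad(\omega\in\cA_d^p).
\end{equation}
We set $\lambda_j=\infty$ when this list is exhausted.

\subsection{Singular values and bars}

\begin{theorem}\label{THM:main}
Let $(\mu_d)$ have profile $V$. Fix a real number $k\ge1$ and put $d'=\lceil kd\rceil$. Then
\[
\lim_{d\to\infty}\ \sup_{j\ge1}\ \Big|\frac1d\log^+\kappa_j(\mu_d,d;\mu_{d'},d')-\ell_j(V,k)\Big|=0.
\]
In particular, let $L_j$ be the length of the $j$-th longest bar of $\Dgm_p(\C^n,\log P_d^{\mu_d})$, or $0$ if there is no such bar. Then the eigenvalues of~\eqref{EQ:Rayleigh} for $\mu_d$ satisfy
\[
\log^+(1/\lambda_j)=L_j+o(d),\quad\text{uniformly in }j.
\]
\end{theorem}

No smoothness is assumed of $V$, and it may have infinitely many bars. We prove Theorem~\ref{THM:main} in Appendix~\ref{APP:main}. For the lower bound, we represent each bar by a closed holomorphic form, defined until just before the bar dies, and approximate this form by polynomials. For the upper bound, we take a form whose periods vanish on the first $j-1$ bars. We construct a small primitive of its derivative on each sublevel set, and then glue these primitives into one polynomial primitive.

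Two values of $k$ are enough to locate any given bar.

\begin{corollary}\label{COR:diagram}
Order the bars $(a_j,b_j)$ of a profile $V$ by decreasing length, breaking ties by increasing birth. For each bar and all $k>1$ close enough to $1$,
\[
a_j=\frac{\ell_j(V,1)-\ell_j(V,k)}{k-1},\qquad b_j=a_j+\ell_j(V,1).
\]
Thus the growth rates of the singular values determine $\Dgm_p(\C^n,V)$.
\end{corollary}
\begin{proof}
Only finitely many bars are at least as long as the $j$-th, and all the others are shorter by a fixed amount. Since $b-ka\le b-a$, we get $\ell_j(V,k)=b_j-ka_j$ for $k$ near $1$.
\end{proof}

\subsection{The homology of the support}
Let $\mu$ be regular with support $K$. Write $\tau_1\ge\tau_2\ge\dots$ for the death times of the bars of $\Dgm_p(\C^n,V_K)$ that are born at $0$, padded with zeros. Let $\beta_p\le\infty$ be the dimension of the reduced \v{C}ech cohomology of $K$ in degree $p$.

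\begin{theorem}\label{THM:betti}
For a regular measure $\mu$, the following hold.
\begin{enumerate}
\item We have $\tau_j>0$ if and only if $j\le\beta_p$, and
\[
\lim_{k\to\infty}\lim_{d\to\infty}\frac1d\log^+\kappa_j(\mu,d;\mu,\lceil kd\rceil)=\tau_j.
\]
\item Suppose that $\mu$ is as in Proposition~\ref{PROP:regular} and that $G$ has Lipschitz boundary. If $d'/d\to\infty$ and $\log d'=o(d)$, then
\[
\lim_{d\to\infty}\frac1d\log^+\kappa_j(\mu,d;\mu,d')=\tau_j.
\]
So exactly $\beta_p$ singular values grow exponentially in $d$, and all others are at most $e^{o(d)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{APP:rest}. By the remark after Proposition~\ref{PROP:regular}, part (1) recovers the \v{C}ech Betti numbers of every closed $\rho$-neighborhood of the support of an arbitrary compactly supported probability measure. If that support is a smooth compact submanifold and $\rho$ is small, these are the Betti numbers of the submanifold.

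The singular values are stable in a multiplicative sense, so their exponential rates survive sampling.

\begin{proposition}\label{PROP:sampling}
Let $\mu$ be a probability measure with support $K$, non-degenerate up to degree $d'$, and let $0<\delta<1$. Let $\samples$ consist of
\[
N\ge10\,\big(\max_KP_{d'}^\mu\big)\log\frac{2s(n,d')}{\delta}
\]
independent samples from $\mu$. With probability at least $1-\delta$, the numbers $\kappa_j(\mu_\samples,d;\mu_\samples,d')$ and $\kappa_j(\mu,d;\mu,d')$ differ by a factor of at most $\sqrt3$, for all $j$ and $p$.
\end{proposition}
\begin{proof}
We apply the matrix Chernoff inequality~\cite[Thm.~1.1]{Tro}, as in~\cite{CDL}. It shows that $\frac12\|f\|_\mu^2\le\|f\|_{\mu_\samples}^2\le\frac32\|f\|_\mu^2$ on $\C[z]_{d'}$, except with probability at most $2s(n,d')\exp(-N/(10\max_KP^\mu_{d'}))$. These inequalities pass to forms and to quotient norms. The min-max principle finishes the proof.
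\end{proof}

For a density bounded below on a Lipschitz domain, $N=O((d')^{2n}\log(d'/\delta))$ samples therefore suffice. The data enter only through the moment matrix, which takes $O(Ns(n,d')^2)$ operations to form. The rest is linear algebra on matrices of size at most $2^ns(n,d')$.

\subsection{Connected components at a fixed degree}
For $p=0$ the numerator of~\eqref{EQ:Rayleigh} is $\int|\nabla f|^2d\mu$. In this case no limit and no regularity are needed.

\begin{theorem}\label{THM:zero}
There is an absolute constant $C$ with the following property. Let $\mu$ be any probability measure on $\B$ that is non-degenerate up to degree $d\ge1$. Let $\lambda_j$ be the nonzero eigenvalues of~\eqref{EQ:Rayleigh} for $p=0$, let $\lambda_{\max}$ be the largest finite one, and put $\Lambda=\max(2,n,d,\sqrt{\lambda_{\max}})$. Let $L_1\ge L_2\ge\dots$ be the bar lengths of $\Dgm_0(\C^n,\log P_d^\mu)$, padded with zeros. Then
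\[
\big|\log^+(1/\lambda_j)-L_j\big|\le Cn\log\Lambda\qquad\text{for all }j\ge1.
\]
If $n=1$, this diagram equals $\Dgm_0([-1,1],\log P_d^\mu)$.
\end{theorem}

We prove this in Appendix~\ref{APP:rest}. For a density bounded below on an open set with Lipschitz boundary, $\Lambda$ is polynomial in $d$. This follows from Proposition~\ref{PROP:regular} and Markov's inequality on parallelepipeds. The error is then $O(\log d)$, while the bars that separate components have length of order $d$. The dependence on $\lambda_{\max}$ cannot be dropped. Indeed, scaling $\mu$ by a factor $\rho<1$ multiplies all eigenvalues by $\rho^{-2}$ and leaves the diagram unchanged.

\subsection{The module on the real cube}
For $n\ge2$, the results so far concern sublevel sets in $\C^n$, whereas $\mathbb{CD}(\samples,d)$ uses sublevel sets in $\B$. The latter also fall under Theorem~\ref{THM:main}.

\begin{theorem}\label{THM:real}
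Let $\samples\subseteq\B$ be a point cloud that is non-degenerate up to degree $d$, and let $P=P_d^{\mu_\samples}$. For every sufficiently large $m$, depending on $P$, the measures $\nu_D=2^{-n}P^{-D/m}dx$ on $\B$ have a profile $V$ with
\[
\Dgm_p(\C^n,2mV)=\Dgm_p(\B,\log P).
\]
Consequently, for every $k\ge1$ and $D'=\lceil kD\rceil$,
\[
\lim_{D\to\infty}\frac{2m}{D}\log^+\kappa_j(\nu_D,D;\nu_{D'},D')=\ell_j(\log P|_\B,k),
\]
and these limits determine the finite bars of $\mathbb{CD}(\samples,d)$ in degree $p$, with real coefficients.
\end{theorem}

This is the statement closest to~\cite{LNV}, since $\nu_D$ is a Gibbs weight. It shows that a polynomial degree proportional to the exponent of the weight already gives the exact rates. Unlike the previous results, it requires integrals over the cube. The proof is in Appendix~\ref{APP:rest}.

\section{Examples}\label{SEC:examples}

\subsection*{A spherical shell.}
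Let $\mu$ be uniform on $K=\{x\in\R^n:\rho\le|x|\le1\}$, where $0<\rho<1$, and let $p=n-1$. We claim that
\[
\tau_1=\frac12\log\frac{1+\rho}{1-\rho}.
\]
Let $g$ be the extremal function of the interval $[\rho^2,1]$. It decreases on $(-\infty,\rho^2]$, and $g(0)=\log\frac{1+\rho}{1-\rho}$. Restricting to lines through the origin gives $V_K(x)\le\frac12g(|x|^2)$ for real $x$. So the hole is filled at level $\frac12g(0)$.

Conversely, $V_K(z)\ge\frac12g(\sum z_i^2)$ by the definition of $V_K$. On $\{V_K<\frac12g(0)\}$, the sum $\sum z_i^2$ therefore avoids $(-\infty,0]$. The solid angle form
\[
\Big(\sum_i z_i^2\Big)^{-n/2}\sum_i(-1)^{i-1}z_i\,dz_1\wedge\dots\wedge\widehat{dz_i}\wedge\dots\wedge dz_n
\]
is thus holomorphic and closed on this set, and its period over the unit sphere is nonzero. This proves the claim. With $d'=\lceil d\log d\rceil$, Theorem~\ref{THM:betti} gives
\[
\kappa_1=\Big(\frac{1+\rho}{1-\rho}\Big)^{d/2+o(d)},\qquad\kappa_2\le e^{o(d)}.
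\]

\subsection*{A polygon with a spurious mode.}
For $d'=d$, the number $\kappa_1$ is the best constant in the Poincar\'e inequality $\mathrm{dist}(\omega,\cZ_d^p)\le\kappa_1\|\partial\omega\|_\mu$ on $\cA_d^p$. For the uniform measure on a domain that is star-shaped with respect to a ball, this constant is bounded in $d$~\cite{CM}. For any regular measure, Theorem~\ref{THM:main} says that it is at most $e^{o(d)}$ if and only if $\Dgm_p(\C^n,V_K)$ is empty. Contractibility of $K$ is not enough for this.

To see why, take the frame $F=[-1,1]^2\setminus(-\frac12,\frac12)^2$ and cut a slit:
\[
K_\eta=F\setminus\{x_1>0,\ |x_2|<\eta\},\qquad0<\eta<\tfrac12.
\]
This is a simply connected polygon. The slit lies within distance $2\eta$ of the rectangle $[\frac12,1]\times[\eta,1]\subseteq K_\eta$. Comparing with the extremal function of that rectangle shows that $\delta_\eta:=\max_FV_{K_\eta}\to0$ as $\eta\to0$. By definition of the extremal functions, $V_F\le V_{K_\eta}\le V_F+\delta_\eta$.

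By Theorem~\ref{THM:betti}, $V_F$ has a bar in degree $1$. By stability, so does $V_{K_\eta}$ for small $\eta$. Identifying $1$-forms with vector fields, we obtain the following in $L^2(K_\eta)$. There is $c>0$ such that, for all large $d$, some polynomial $f$ of degree less than $d$ and norm $1$ has no solution of $\mathrm{div}\,u=f$ of degree at most $d$ and norm below $e^{cd}$. In particular, counting the exponentially small eigenvalues of~\eqref{EQ:Rayleigh} can overestimate a Betti number. This is the reason for the second degree $d'$ in Theorem~\ref{THM:betti}.

\section{Discussion}
For measures with a profile, we have identified the exponential part of the spectrum of the polynomial de Rham complex with the persistence diagram of the Christoffel polynomial on $\C^n$. Three limitations should be kept in mind.

\subsection*{Rates in higher homological degree.}
For $p\ge1$ our results are asymptotic, and the proof gives no explicit degree from which the gap appears. The proof of Theorem~\ref{THM:zero} uses that two points in a connected union of grid cells can be joined by a path that visits each cell once. Fillings of higher-dimensional cycles may need large multiplicities. An effective version for $p\ge1$ would have to control these.

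\subsection*{Coefficients.}
Differential forms see real homology, while~\cite{RHS} works over a finite field. The diagrams agree for $p=0$, but they can differ when sublevel sets have torsion.

\subsection*{Computation.}
We have not run numerical experiments. Moment matrices can be badly conditioned, and resolving singular values of size $e^{cd}$ may require extended precision. How the scheme compares with meshing in practice is open.

\appendix

\section{Proof of the main theorem}\label{APP:main}
Throughout this appendix, $(\mu_d)$ has profile $V$. We write $P_d=P_d^{\mu_d}=e^{2d\varphi_d}$.

\subsection{Three lemmas}

\begin{lemma}\label{LEM:uniform}
The functions $\varphi_d$ converge to $V$ uniformly on $\C^n$.
\end{lemma}
\begin{proof}
For $f\in\C[z]_d$, let $\tilde f(w_0,w)=w_0^df(w/w_0)$ be its homogenization. On $\C^{n+1}\setminus\{0\}$ put
\[
\tilde\varphi_d=\tfrac1d\log\max\{|\tilde f|:\|f\|_{\mu_d}\le1\}.
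\]
For $w_0\ne0$ this equals $\varphi_d(w/w_0)+\log|w_0|$, so it converges locally uniformly there.

Let $\eps>0$. There is a symmetric neighborhood $\mathcal G$ of the identity in the unitary group $U(n+1)$ such that $\tilde\varphi_d(g(1,x))\le\varphi_d(x)+\eps$ for all $g\in\mathcal G$, $x\in\B$ and large $d$. By~\eqref{EQ:basic}, the operator $\tilde f\mapsto\tilde f\circ g$ then has norm at most $\sqrt{s(n,d)}\,e^{\eps d}$. This is at most $e^{2\eps d}$ for large $d$. Hence $|\tilde\varphi_d\circ g-\tilde\varphi_d|\le2\eps$ everywhere.

The unit sphere is covered by the $\mathcal G$-translates of finitely many points with $w_0\ne0$, and $\tilde\varphi_d$ converges at these points. As $\eps$ is arbitrary, the sequence is uniformly Cauchy on the sphere. The differences $\tilde\varphi_d-\tilde\varphi_r$ are invariant under scaling, so $(\varphi_d)$ is uniformly Cauchy on $\C^n$.
\end{proof}

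In the next two lemmas, $W$ is a continuous psh function on $\C^n$ with compact sublevel sets, and $U_t=\{W<t\}$. We write $\one_U\alpha$ for the form equal to $\alpha$ on $U$ and to $0$ elsewhere.

\begin{lemma}[Polynomial approximation]\label{LEM:approx}
Let $t<t'$ and $\eps>0$, and let $S\subseteq\C^n$ be compact. There is a constant $C$ with the following property. Suppose that $\|\varphi_d-W\|_\infty\le\eps$, and let $\alpha$ be a holomorphic $q$-form on $U_{t'}$ with $|\alpha|\le1$. Then some $A\in\cA_d^q$ satisfies
\[
|A-\one_{U_t}\alpha|+|\partial A-\one_{U_t}\partial\alpha|\le Ce^{d(W-t+3\eps)}\quad\text{on }S.
\]
The constant does not depend on $d$ or $\alpha$.
\end{lemma}
\begin{proof}
It suffices to treat one coefficient $f$ of $\alpha$ and its gradient. Choose a smooth function $0\le\chi\le1$ with compact support in $U_{t'}$, equal to $1$ near $\{W\le t\}$. On the support of $\bar\partial\chi$ we have $P_d\ge e^{2d(t-\eps)}$. Theorem~\ref{THM:Hormander} with $\Phi=\log P_d$ gives $u$ with $\bar\partial u=f\bar\partial\chi$ and
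\[
\int\frac{|u|^2}{P_d\,(1+|z|^2)^{2}}\le Ce^{-2d(t-\eps)}.
\]
The function $F=\chi f-u$ is entire, and $\int|F|^2(1+|z|^2)^{-d-2}<\infty$. Expanding $F$ in homogeneous terms shows that it is a polynomial of degree less than $d+2-n$. So $F\in\C[z]_d$.

Choose $\rho>0$ such that $W$ varies by at most $\eps$ on each ball $B(z,\rho)$ with $z\in S$, and such that $\chi=1$ on $B(z,\rho)$ for $z\in U_t$. For $z\in S$ we obtain
\[
\|u\|_{L^2(B(z,\rho))}\le Ce^{d(W(z)-t+3\eps)}.
\]
If $z\in U_t$, then $u=f-F$ is holomorphic on the ball, and the Cauchy estimates bound its value and gradient at $z$. If $z\notin U_t$, the exponential factor is at least $1$. The same $L^2$ bound then holds for $F=\chi f-u$, and we apply the Cauchy estimates to $F$.
\end{proof}

\begin{lemma}[Bounded primitives]\label{LEM:open}
Let $t<t'$, and suppose that the smooth cycles $\gamma_1,\dots,\gamma_h$ form a basis of $\rH_p(U_{t'})$. There is a constant $C$ such that the following hold.
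\begin{enumerate}
\item Every holomorphic $p$-form $\omega$ on $U_{t'}$ differs by an exact form from a form $\omega'$ with
\[
\sup_{U_t}|\omega'|\le C\Big(\sup_{U_{t'}}|\partial\omega|+\sum_i\Big|\int_{\gamma_i}\omega\Big|\Big).
\]
\item If $p\ge1$, every exact $p$-form $\alpha$ on $U_{t'}$ has a holomorphic primitive $\beta$ with $\sup_{U_t}|\beta|\le C\sup_{U_{t'}}|\alpha|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give the holomorphic forms on $U_{t'}$ the topology of locally uniform convergence. By Theorem~\ref{THM:deRham}, the exact forms are the closed forms with vanishing periods. They therefore form a closed subspace, and hence a Fr\'echet space.

Consider the continuous map $\omega\mapsto(\partial\omega,(\int_{\gamma_i}\omega)_i)$ into the product of the exact $(p+1)$-forms with $\C^h$. By Theorem~\ref{THM:deRham}, it is surjective and its kernel consists of the exact forms. Since $U_t$ is relatively compact in $U_{t'}$, the set $\{\sup_{U_t}|\omega|<1\}$ is a neighborhood of $0$. By the open mapping theorem, so is its image. This gives (1). The same argument for $\beta\mapsto\partial\beta$ gives (2).
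\end{proof}

\subsection{Proof of Theorem~\ref{THM:main}}
The last assertion of the theorem follows from the case $k=1$, Lemma~\ref{LEM:uniform} and stability. We prove the first assertion in three steps.

\subsection*{Step 1: a finite barcode.}
Fix $\eps>0$. Choose $r$ such that $\|\varphi_d-V\|_\infty\le\eps/2$ for all $d\ge r$, and put $W=\varphi_r$. Then $\|\varphi_d-W\|_\infty\le\eps$ for $d\ge r$. The sets $U_t=\{W<t\}$ are semialgebraic and pseudoconvex, and they are empty for $t\le0$. By~\eqref{EQ:growth}, the leading form of the real polynomial $P_r$ is positive definite. So $W$ increases along rays outside some ball, and $U_t$ is star-shaped about $0$ for all large $t$.

Call the elements of $\eps\Z$ \emph{levels}. Decompose the sequence of vector spaces $\rH_p(U_t)$, $t\in\eps\Z$, into intervals. We get finitely many pairs of levels $0<a_i<b_i$ and smooth cycles $\gamma_i$ in $U_{a_i}$ with two properties:
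\begin{itemize}
\item $\gamma_i$ bounds a smooth chain $\Gamma_i$ in $U_{b_i}$;
\item for each level $t$, the $\gamma_i$ with $a_i\le t<b_i$ form a basis of $\rH_p(U_t)$.
\end{itemize}
Order the pairs so that $\ell_i:=(b_i-ka_i)^+$ is decreasing, and pad this list with zeros. The pairs form a diagram within bottleneck distance $\eps$ of that of $W$. Therefore
\begin{equation}\label{EQ:grid}
|\ell_j-\ell_j(V,k)|\le2(k+1)\eps\quad\text{for all }j.
\end{equation}

Write $X\lesssim Y$ if $X\le Ce^{c\eps d}Y$ for all large $d$. Here $c$ depends only on $k$. The constant $C$ and the threshold for $d$ may depend on the objects fixed so far, but not on $j$ or on the form $\omega$ considered below. For example, $s(n,d')\lesssim1$. We will show that
\begin{equation}\label{EQ:goal}
\kappa_j\lesssim e^{d\ell_j}\ \text{ for all }j,\qquad e^{d\ell_j}\lesssim\kappa_j\ \text{ if }\ell_j\ge7\eps.
\end{equation}
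As $\eps$ is arbitrary, \eqref{EQ:grid} and~\eqref{EQ:goal} imply the theorem.

\subsection*{Step 2: bars produce large singular values.}
Suppose that $\ell_j\ge7\eps$. Then $b_i-a_i\ge7\eps$ for $i\le j$. For each $i\le j$, Theorem~\ref{THM:deRham} gives a closed holomorphic $p$-form $\alpha_i$ on $U_{b_i-\eps}$ with
\[
\int_{\gamma_h}\alpha_i=\delta_{hi}\quad\text{whenever }a_h\le b_i-\eps.
\]
This is possible because each such $\gamma_h$ either belongs to the basis at level $b_i-\eps$ or is a boundary there.

The form $\alpha_i$ is bounded on $U_{b_i-2\eps}$. Apply Lemma~\ref{LEM:approx} with $t=b_i-3\eps$ and a compact set $S$ that contains $\B$ and all the cycles. We get $A_i\in\cA_d^p$ with
\begin{equation}\label{EQ:Ai}
|A_i-\one_{U_{b_i-3\eps}}\alpha_i|+|\partial A_i|\le Ce^{d(W-b_i+6\eps)}\quad\text{on }S.
\end{equation}
It follows that
\begin{equation}\label{EQ:periods}
\Big|\int_{\gamma_h}A_i-\delta_{hi}\Big|\le Ce^{d(a_h-b_i+6\eps)}\qquad(h,i\le j).
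\end{equation}
Indeed, if $a_h\le b_i-3\eps$, this is~\eqref{EQ:Ai} integrated over $\gamma_h$. Otherwise the exponential factor is at least $1$, and it absorbs both $\delta_{hi}$ and the bounded form $\one_{U_{b_i-3\eps}}\alpha_i$.

Now let $\omega=\sum_{i\le j}c_ie^{db_i}A_i$, normalized so that $\max_i|c_i|=|c_h|=1$. By~\eqref{EQ:Ai} we have $|\partial\omega|\lesssim e^{dW}$ on $\B$. So $\|\partial\omega\|_{\mu_d}\lesssim1$ by~\eqref{EQ:basic}. By~\eqref{EQ:periods}, for large $d$,
\[
\Big|e^{-db_h}\int_{\gamma_h}\omega-c_h\Big|\le Ce^{d(a_h-b_h+6\eps)}\le\frac12.
\]
Every $\zeta\in\cZ_{d'}^p$ has zero periods. Using~\eqref{EQ:basic} on $\gamma_h\subseteq U_{a_h}$, we find
\[
\tfrac12e^{db_h}\le\Big|\int_{\gamma_h}(\omega-\zeta)\Big|\lesssim e^{kda_h}\|\omega-\zeta\|_{\mu_{d'}}.
\]
Hence $e^{d\ell_j}\le e^{d(b_h-ka_h)}\lesssim\|J\partial\omega\|$. In particular $\partial\omega\ne0$, so the forms $\partial A_i$ span a space of dimension $j$. The max-min principle gives $e^{d\ell_j}\lesssim\kappa_j$.

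\subsection*{Step 3: there are no other large singular values.}
Let $\omega\in\cA_d^p$ satisfy $\|\partial\omega\|_{\mu_d}=1$, and suppose that $\int_{\gamma_i}\omega=0$ for all pairs with index $i<j$. By Stokes' theorem, these are at most $j-1$ linear conditions on $\partial\omega$. By the min-max principle, it suffices to prove that $\|J\partial\omega\|\lesssim e^{d\ell_j}$.

By~\eqref{EQ:basic} we have $|\partial\omega|\lesssim e^{dW}$ on $\C^n$. For $i\ge j$ this gives
\begin{equation}\label{EQ:smallperiods}
\Big|\int_{\gamma_i}\omega\Big|=\Big|\int_{\Gamma_i}\partial\omega\Big|\lesssim e^{db_i}\le e^{d\ell_j+kda_i}.
\end{equation}
Fix a level $T$ such that $\B\subseteq U_T$ and $U_{T+2\eps}$ is star-shaped. For each level $\eps\le t\le T$ we choose a holomorphic $p$-form $\omega_t$ on $U_{t+2\eps}$ such that
\begin{equation}\label{EQ:omegat}
\omega-\omega_t\text{ is exact},\qquad|\omega_t|\lesssim e^{d\ell_j+kdt}.
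\end{equation}
For $t<T$, apply Lemma~\ref{LEM:open}(1) to $U_{t+2\eps}\subseteq U_{t+3\eps}$. The cycles that occur have $a_i\le t+3\eps$, so the bound follows from~\eqref{EQ:smallperiods} and $k\ge1$. For $t=T$, take the radial primitive
\[
\omega_T(z)=\int_0^1\sigma^p\,\iota_z\big((\partial\omega)(\sigma z)\big)\,d\sigma,
\]
where $\iota_z$ is contraction with the vector $z$. It lies in $\cA_d^p$ and satisfies $\partial\omega_T=\partial\omega$. It obeys~\eqref{EQ:omegat} because $U_{T+2\eps}$ is star-shaped.

For $t<T$, the difference $\alpha_t=\omega_{t+\eps}-\omega_t$ is exact on $U_{t+2\eps}$, and $|\alpha_t|\lesssim e^{d\ell_j+kdt}$. We claim that some $\zeta_t\in\cZ_{d'}^p$ satisfies
\begin{equation}\label{EQ:zeta}
|\zeta_t-\one_{U_t}\alpha_t|\lesssim e^{d\ell_j+kdt}\,e^{d'(W-t)}\le e^{d\ell_j+d'W}\quad\text{on }\B.
\end{equation}
If $p\ge1$, Lemma~\ref{LEM:open}(2) gives a primitive of $\alpha_t$ that is $\lesssim e^{d\ell_j+kdt}$ on $U_{t+\eps}$. Apply Lemma~\ref{LEM:approx} to this primitive in degree $d'$, and let $\zeta_t$ be the derivative of the resulting polynomial form. If $p=0$, then $\alpha_t$ is a constant, and we let $\zeta_t$ be this constant (or $0$ if $U_{t+2\eps}$ is empty). In that case the left side of~\eqref{EQ:zeta} vanishes unless $W\ge t$. This proves the claim.

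Let $x\in\B$, and let $t_x$ be the least level with $x\in U_{t_x}$. Then $\eps\le t_x\le T$ and $t_x\le W(x)+\eps$. The sum of the differences telescopes:
\[
\omega_T(x)-\sum_{\eps\le t<T}(\one_{U_t}\alpha_t)(x)=\omega_{t_x}(x).
\]
The number of terms does not depend on $d$. So~\eqref{EQ:omegat} and~\eqref{EQ:zeta} give
\[
\Big|\omega_T-\sum_{\eps\le t<T}\zeta_t\Big|\lesssim e^{d\ell_j+d'W}\lesssim e^{d\ell_j}\sqrt{P_{d'}}\quad\text{on }\B.
\]
The form on the left lies in $\omega+\cZ_{d'}^p$. By~\eqref{EQ:basic}, its norm with respect to $\mu_{d'}$ is $\lesssim e^{d\ell_j}$. This proves~\eqref{EQ:goal} and the theorem. \qed

\section{Proofs of the remaining statements}\label{APP:rest}

\begin{proof}[Proof of Proposition~\ref{PROP:regular}]
Let $\Pi$ be one of the parallelepipeds. We have $0\le V_K\le V_\Pi$, and $V_\Pi$ is continuous and vanishes on $\Pi$. So $V_K$ is continuous at every point of $K$, and hence everywhere.

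On any parallelepiped, expansion in products of Legendre polynomials gives
\[
\max_\Pi|f|^2\le\frac{(d+1)^{2n}}{\mathrm{vol}(\Pi)}\int_\Pi|f|^2dx\qquad(f\in\C[z]_d).
\]
This proves both bounds on $P_d^\mu$.

Finally, shrink each $\Pi$ about its center by a factor $1-\delta$. The inradii of the $\Pi$ are bounded below, so the shrunken copies $\Pi'$ lie in one compact subset of $G$. Thus $\max_{\Pi'}|f|\le C_\delta(d+1)^n\|f\|_\mu$. Chebyshev's inequality on lines through the center gives $\max_\Pi|f|\le e^{O(\sqrt\delta)d}\max_{\Pi'}|f|$. As $\delta$ is arbitrary, the Bernstein-Markov inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:betti}]
(1) For $\delta>0$, only finitely many bars are longer than $\delta$. Those with $a>0$ satisfy $b-ka<0$ for large $k$. Hence $\ell_j(V_K,k)\to\tau_j$, and Theorem~\ref{THM:main} gives the limit formula.

The sets $\Omega_t=\{V_K<t\}$, $t>0$, form a neighborhood basis of $K$. So the reduced \v{C}ech cohomology of $K$ is the direct limit of the spaces $\rH^p(\Omega_t)$. Let $t'<t$ not be endpoints of bars. For small $t'$, the rank of $\rH^p(\Omega_t)\to\rH^p(\Omega_{t'})$ is the finite number $\#\{j:\tau_j>t\}$. This is therefore also the rank of the map from $\rH^p(\Omega_t)$ to the direct limit. As $t\downarrow0$, the images of these maps exhaust the limit. Hence $\#\{j:\tau_j>0\}=\beta_p$.

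(2) For a fixed measure, $\kappa_j$ does not increase with $d'$. So part (1) shows that the upper limit is at most $\tau_j$.

For the lower bound, let $0<t<\tau_j$ and $0<\eps<t/5$. Since $G$ has Lipschitz boundary, $K$ is a topological manifold with boundary, and its \v{C}ech cohomology is the singular cohomology of $G$. By the proof of (1), the map $\rH^p(\Omega_t)\to\rH^p(G)$ has rank at least $j$. So there are smooth cycles $\gamma_1,\dots,\gamma_j$ in $G$ and closed holomorphic forms $\alpha_1,\dots,\alpha_j$ on $\Omega_t$ with $\int_{\gamma_h}\alpha_i=\delta_{hi}$. Lemma~\ref{LEM:approx}, with $W=V_K$ and the pair $t-2\eps<t-\eps$, gives $A_i\in\cA_d^p$ with
\[
|A_i-\alpha_i|+|\partial A_i|\le Ce^{-d(t-5\eps)}\quad\text{on }K.
\]
Let $\omega=\sum c_iA_i$ with $\max_i|c_i|=|c_h|=1$. For large $d$ we have $|\int_{\gamma_h}\omega|\ge\frac12$ and $\|\partial\omega\|_\mu\le Ce^{-d(t-5\eps)}$. On $\gamma_h$ we have $P_{d'}^\mu=O((d')^{2n})$. Hence $\|\omega-\zeta\|_\mu\ge C^{-1}(d')^{-n}$ for every $\zeta\in\cZ_{d'}^p$. The max-min principle gives $\kappa_j\ge e^{d(t-5\eps)-o(d)}$. Now let $\eps\to0$ and $t\to\tau_j$.
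\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:zero}]
Put $\psi=\log|\q|=\frac12\log P_d^\mu$ and $s=s(n,d)$, and let $\ell_j=L_j/2$ be the bar lengths of $\psi$. We must show that $|\log^+\kappa_j-\ell_j|=O(n\log\Lambda)$. All implied constants in this proof are absolute. Note that $s\le(d+1)^n=\Lambda^{O(n)}$ and $s\le(n+1)^d$.

\emph{Geometry of $\psi$.} Any linear operator $E$ on $\C[z]_d$ satisfies $|(E\q)(z)|\le\|E\|\,|\q(z)|$. Derivatives in unit directions have norm at most $\Lambda$, so $\psi$ is $\Lambda$-Lipschitz.

The operators $f\mapsto z_i(z\cdot\nabla f-d\cdot f)$ preserve $\C[z]_d$ and have norm at most $\sqrt n\Lambda+d\le2\Lambda^2$. Therefore
\[
\frac{\partial}{\partial\sigma}\psi(\sigma z)\Big|_{\sigma=1}=\frac{\mathrm{Re}\langle z\cdot\nabla\q,\q\rangle}{|\q|^2}\ge d-\frac{2\Lambda^2}{|z|_\infty}>0\qquad\text{if }|z|_\infty\ge4\Lambda^2.
\]
Let $t^*$ be the maximum of $\psi$ on $\{|z|_\infty\le4\Lambda^2\}$, and let $S=\{\psi\le t^*\}$. Then $\B\subseteq S$. The set $S$ and all higher sublevel sets are star-shaped, so every bar dies by time $t^*$.

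Since $\int P_d^\mu d\mu=s$, some $x_0\in\B$ has $|\q(x_0)|\le\sqrt s$. Thus $|\q|\le e\sqrt s$ on the ball $B(x_0,1/\Lambda)$. The maximum principle on complex lines gives $|\q(z)|\le e\sqrt s\,(\Lambda|z-x_0|)^d$ outside this ball. Hence $t^*=O(d\log\Lambda)$. By~\eqref{EQ:growth}, $S$ lies in a ball of radius $\Lambda^{O(1)}$.

\emph{The elder rule.} Order the points of $\C^n$ by the value of $\psi$, breaking ties lexicographically. Let $z_0$ be the least point. By the elder rule, the $i$-th longest bar $(a_i,b_i)$ belongs to a point $z_i$ with $\psi(z_i)=a_i$. This point is least in its component of $\{\psi\le t\}$ exactly for $a_i\le t<b_i$. Conversely, the least point of any component of a sublevel set is $z_0$ or one of the $z_i$.

Let $z_i'$ be the least point of the component of $z_i$ in $\{\psi\le b_i\}$. Let $C_i$ be the component of $z_i$ in $\{\psi<b_i\}$, so that $z_i$ is the least point of $C_i$. We have
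\begin{equation}\label{EQ:dual}
\one_{C_i}(z_h)-\one_{C_i}(z_h')=\delta_{hi}.
\end{equation}
For $h=i$, this holds because $z_i'$ precedes $z_i$. If $b_h<b_i$, then $z_h$ and $z_h'$ lie in the same component of $\{\psi<b_i\}$. If $b_h\ge b_i$ and $h\ne i$, then neither point lies in $C_i$. Indeed, $z_h\in C_i$ would force $z_h=z_i$. And if $z_h'\in C_i$, then $z_i'$ would precede $z_h'$ in its component of $\{\psi\le b_h\}$.

\emph{Upper bound.} Let $f\in\C[z]_d$ satisfy $f(z_i)=f(z_0)$ for all bars with index $i<j$. For $x\in\B$, put $t=\min(\psi(x)+\ell_j,t^*)$. The least point of the component of $x$ in $\{\psi\le t\}$ is $z_0$, or it belongs to a bar longer than $\ell_j$. So it is some $z_i$ with $i<j$.

Take a grid of closed cubes of diameter $1/\Lambda$. The component meets at most $\Lambda^{O(n)}$ of them. Hence $x$ is joined to $z_i$ by a path of length at most $\Lambda^{O(n)}$ on which $\psi\le t+1$. Integrating $|\nabla f|\le e^\psi\|\nabla f\|_\mu$ along this path gives
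\[
|f(x)-f(z_0)|\le\Lambda^{O(n)}e^{\psi(x)+\ell_j}\|\nabla f\|_\mu.
\]
By~\eqref{EQ:basic} and the min-max principle, $\kappa_j\le\Lambda^{O(n)}e^{\ell_j}$.

\emph{Lower bound.} Fix a smooth function $0\le\vartheta\le1$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. The function $\chi_i=\one_{C_i}\vartheta(b_i-\psi)$ is smooth. Its derivative is $O(\Lambda)$ and is supported in $S\cap\{\psi\ge b_i-1\}$. As in Lemma~\ref{LEM:approx}, we find $F_i=\chi_i-u_i\in\C[z]_d$ with
\[
\int|u_i|^2e^{-2\psi}(1+|z|^2)^{-2}\le\Lambda^{O(n)}e^{-2b_i}.
\]
Let $z\in S$, and consider the ball $B(z,1/\Lambda)$, whose volume is at least $\Lambda^{-3n}$. If $\psi(z)\le b_i-2$, then $\chi_i$ equals the constant $\one_{C_i}(z)$ on this ball. Otherwise, $|\chi_i-\one_{C_i}(z)|\le1\le e^{2+\psi(z)-b_i}$. In both cases, the Cauchy estimates for $F_i-\one_{C_i}(z)$ give
\[
|F_i(z)-\one_{C_i}(z)|+|\nabla F_i(z)|\le Me^{\psi(z)-b_i},\qquad\text{with }M=\Lambda^{O(n)}.
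\]
Suppose that $j\le s$ and $e^{\ell_j}\ge4sM$. Let $f=\sum_{i\le j}c_ie^{b_i}F_i$ with $\max_i|c_i|=|c_h|=1$. Then $\|\nabla f\|_\mu\le s^{3/2}M$ by~\eqref{EQ:basic}. For any constant $c$, \eqref{EQ:basic} and~\eqref{EQ:dual} give
\[
2e^{a_h}\|f-c\|_\mu\ge|f(z_h)-f(z_h')|\ge e^{b_h}-2sMe^{a_h}\ge\tfrac12e^{b_h}.
\]
Hence $\kappa_j\ge e^{\ell_j}/(4s^{3/2}M)$. Since $\kappa_s=0$, this also shows that $e^{\ell_j}<4sM$ for $j=s$, and thus for all $j\ge s$. In every case, $\ell_j\le\log^+\kappa_j+O(n\log\Lambda)$.

\emph{The case $n=1$.} Take the orthogonal polynomials of $\mu$ as the basis. Their zeros lie in $[-1,1]$. So $|\q(x+iy)|$ increases with $|y|$, and $|\q(x)|$ increases with $|x|$ for $|x|\ge1$. Each sublevel set therefore deformation retracts onto its intersection with $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:real}]
Let $m\ge d$ and $Q=\frac1{2m}\log P$, a smooth nonnegative psh function on $\C^n$. Then $\nu_D=2^{-n}e^{-2DQ}dx$. Divide $\B$ into small cubes on which $Q$ is nearly constant, and apply the Legendre estimate from the proof of Proposition~\ref{PROP:regular} to each of them. This gives the Bernstein-Markov inequality. By Theorem~\ref{THM:BS}, $(\nu_D)$ has profile $V=V_{\B,Q}$.

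Write $\cos\theta=(\cos\theta_1,\dots,\cos\theta_n)$ and $u(\theta)=V(\cos\theta)$. Below, $C$ denotes a sufficiently large constant that depends only on $P$. The definition of $V$ gives
\begin{equation}\label{EQ:sandwich}
V_\B\le V\le V_\B+C/m,\qquad V\ge Q+(1-d/m)V_\B.
\end{equation}
In particular, $V=Q$ on $\B$. We claim that for $h\in\R^n$,
\begin{equation}\label{EQ:semiconcave}
w(\theta):=\tfrac12\big(u(\theta+h)+u(\theta-h)\big)-\tfrac{C}{2m}|h|_\infty^2\le u(\theta)\qquad(\theta\in\C^n).
\end{equation}
For real $\theta$, this follows from Taylor's theorem for $Q(\cos\theta)$. Now put $v(z)=\max\{w(\theta):\cos\theta=z\}$. Since $w$ is periodic, this is a maximum of at most $2^n$ values. The function $v$ is continuous. It is psh off the hypersurface $\prod(z_i^2-1)=0$, and hence everywhere. It satisfies $v\le\log^+|z|+O(1)$, and $v\le Q$ on $\B$. So $v\le V$, which proves~\eqref{EQ:semiconcave}.

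Fix $\xi,\eta\in\R^n$ with $|\eta|_\infty=1$, and put $g(y)=u(\xi+iy\eta)$. The continuous function $(x,y)\mapsto u(\xi+(x+iy)\eta)$ is subharmonic. By~\eqref{EQ:semiconcave}, its second derivative in $x$ is at most $C/m$ in the sense of distributions. Its second derivative in $y$ is therefore at least $-C/m$. So $g(y)+Cy^2/(2m)$ is convex.

For $y>0$, let $y_0=(y-1)^+$. We have
\[
g(y)-g(y_0)\ge(1-C/m)(y-y_0).
\]
For $y>1$ this follows from the first part of~\eqref{EQ:sandwich}, and for $y\le1$ from the second part. By the convexity just shown, the left derivative of $g$ at $y$ is at least $1-2C/m$. Hence $g$ is increasing on $[0,\infty)$ when $m>2C$.

The homotopy $\cos(\xi+i\eta)\mapsto\cos(\xi+i\sigma\eta)$, with $\sigma$ going from $1$ to $0$, is well defined and continuous on $\C^n$. It fixes $\B$ and does not increase $V$. So it deformation retracts each sublevel set of $V$ onto the corresponding sublevel set of $Q$ in $\B$. This proves the equality of diagrams. The rest follows from Theorem~\ref{THM:main} and Corollary~\ref{COR:diagram}.
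\end{proof}

\end{document}
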